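\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,a4wide}
\usepackage[shortlabels]{enumitem}

\newtheorem{thmUniv}{Theorem}
\renewcommand{\thethmUniv}{\Alph{thmUniv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SC}{\mathbb{SC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defn}[1]{\emph{#1}}
\renewcommand{\emptyset}{\varnothing}

\title{Rays of the submodular cone with almost $n!$ vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The rays of the submodular cone correspond to the Minkowski indecomposable deformations of the permutahedron. We ask how little the permutahedron has to degenerate in order to become indecomposable. As $n\to\infty$, we show that the least number of edges of the $n$-permutahedron that have to be contracted is $(2+o(1))(n-1)!$, and that the least number of facets of the cone containing a ray is $(1+o(1))2^n$. The largest number of vertices of an indecomposable deformed $n$-permutahedron is $n!-\Theta((n-1)!)$, where the implied constant is asymptotically between $1.92$ and $2$.
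\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background}
A function on the subsets of $[n]$ is submodular if the gain from adding an element to a set can only decrease when the set grows. These functions form a polyhedral cone, the \emph{submodular cone} $\SC_n$. Edmonds~\cite{Edm70} attached a base polytope to each of them. The polytopes arising in this way are the \emph{deformed permutahedra}: they are obtained from the permutahedron by changing the lengths of its edges, possibly to zero, while keeping their directions~\cite{Pos09}. Sums of functions correspond to Minkowski sums, so the rays of $\SC_n$, taken modulo modular functions, correspond to the \emph{indecomposable} deformed permutahedra. In statistics they appear as the coarsest submodular rank tests~\cite{MPSSW09}.

A face of $\SC_n$ is determined by the edges of the permutahedron that it contracts, and the familiar rays contract a great many. The polytopes of connected matroids, which are rays by a theorem of Nguyen~\cite{Ngu86}, have fewer than $2^n$ vertices. The truncated zonotopes of complete bipartite graphs of Padrol and Poullot~\cite{PP25} can have many more, but still only a vanishing fraction of $n!$. For $n=4$ the largest ray has $13$ vertices, see~\cite{LPP25}.

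The inductive construction of Loho, Padrol and Poullot~\cite{LPP25} suggests that much less may suffice. They place two rays of $\SC_n$ as opposite faces of a deformed $(n+1)$-permutahedron, and then translate and dilate them until the result is indecomposable. The edges that collapse are recorded by an \emph{equality set}, and $n+1$ independent equalities are enough. They use this to produce $2^{2^{n-2}}$ rays, and do not track how large the equality sets become. This leads to the question of the present paper:
\begin{center}
\emph{How little does the permutahedron have to degenerate in order to become indecomposable?}
\end{center}

The closest earlier work that we know is by Csirmaz and Csirmaz~\cite{CC24}. They call the number of facets of $\SC_n$ containing a ray its \emph{weight}, note that it is at least $2^n-n-2$, and study its distribution for small $n$. For polytopes with unconstrained edge directions, \cite[Section~5]{Ind26} constructs for each $d\geq5$ an indecomposable polytope whose face structure is that of a $d$-cube with $d$ edges contracted. We are not aware of earlier asymptotic results on the least degenerate rays of $\SC_n$.

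\subsection{Results}
We measure degeneration in three ways. Among all rays of $\SC_n$, let $c_n$ be the least number of contracted edges of the permutahedron, $w_n$ the least weight, and $v_n$ the largest number of vertices. We determine the first two asymptotically.

\begin{thmUniv}[Corollary~\ref{cor:count} and Proposition~\ref{prop:edges}]\label{thm:A}
As $n\to\infty$,
\[
c_n=\Bigl(2+O\Bigl(\frac{\log^4 n}{n}\Bigr)\Bigr)(n-1)!
\qquad\text{and}\qquad
w_n=\Bigl(1+O\Bigl(\frac{\log^2 n}{\sqrt n}\Bigr)\Bigr)2^n .
\]
\end{thmUniv}

The permutahedron has $(n-1)\,n!/2$ edges, so it is necessary and sufficient to contract a fraction $(4+o(1))/n^2$ of them. The second formula says that the bound on the weight given by the dimension is asymptotically attained, although $\SC_n$ has $\binom n2 2^{n-2}$ facets.

\begin{thmUniv}[Corollary~\ref{cor:count} and Proposition~\ref{prop:vertices}]\label{thm:B}
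Let $\kappa=\sqrt2+3\bigl(\frac\pi4-\arctan\frac1{\sqrt2}\bigr)=1.923\ldots$ As $n\to\infty$,
\[
n!-(2+o(1))(n-1)!\;\leq\; v_n\;\leq\; n!-(\kappa-o(1))(n-1)! .
\]
\end{thmUniv}

We do not determine the exact constant in Theorem~\ref{thm:B}. For each large $n$, a single ray gives the constructive half of all three estimates. At all but a fraction $O(1/n)$ of its vertices, the normal cone is a single chamber of the braid fan, so these vertices are simple. In contrast, simplices are the only indecomposable polytopes all of whose vertices are simple~\cite{She63}.

The constant $2$ has a short explanation. In a ray, nearly every subset of $[n]$ needs a submodular equality of its own, and the equality that contracts the fewest edges is one that ties the subset to sets whose size is closer to $n/2$. The difficulty is to impose such equalities without forcing many others. We first do so for a face of a smaller submodular cone (Section~\ref{ssec:links}). We then glue many copies of this face so that they can only deform together, and perturb a few of the copies so that any further equality appears in those copies first (Sections~\ref{ssec:dents} to~\ref{ssec:ray}).

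The gluing adapts the \emph{seeds} of~\cite{LPP25}. It uses local modifications in the manner of sparse paving matroids~\cite{Knu74} and of the deep truncations of~\cite{PP25}. We never write the final ray down, and control it only through equalities that it inherits as a summand. Csirmaz~\cite{Csi26} uses this device for a different problem.

\section{Tight squares and contracted edges}\label{sec:prelim}

This section fixes notation and recalls the standard dictionary between submodular equalities and edges of the permutahedron, for which we refer to~\cite{MPSSW09}.

\subsection{Squares, faces and rays}
We write $A+x$ for $A\cup\{x\}$ and $A-x$ for $A\smallsetminus\{x\}$. For a set function $f$ and $x\notin A$, let $\partial_xf(A)\coloneqq f(A+x)-f(A)$.

\begin{definition}
A \defn{square} $(xy|A)$ consists of a set $A$ and an unordered pair of distinct \defn{directions} $x,y\notin A$. Its four \defn{corners} are its \defn{bottom} $A$, its \defn{sides} $A+x$ and $A+y$, and its \defn{top} $A+x+y$. Its \defn{slack} for $f$ is
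\[
s_f(xy|A)\coloneqq\partial_xf(A)-\partial_xf(A+y)=f(A+x)+f(A+y)-f(A)-f(A+x+y).
\]
The square is \defn{tight} for $f$ if its slack is zero.
\end{definition}

The cone $\SC_n$ consists of the functions $f\colon2^{[n]}\to\R$ with non-negative slacks, and its facets are in bijection with the squares \cite[Lemma~2.1]{KSTT11}. We do not require $f(\emptyset)=0$. Thus the \defn{modular} functions, for which all squares are tight, form a space of dimension $n+1$.

For $f\in\SC_n$, let $L(f)$ be the vector space of all functions with zero slack on the tight squares of~$f$. It is the linear span of the smallest face containing $f$. We say that $f$ \defn{is a ray} if $\dim L(f)=n+2$, that is, if $f$ is not modular and $L(f)$ is spanned by $f$ and the modular functions. We use one known family of rays.

\begin{theorem}[{\cite{Ngu86}, see also \cite[Theorem~3.1.3]{PP25}}]\label{thm:Nguyen}
The rank function of a connected matroid with at least two elements is a ray.
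\end{theorem}

\subsection{Three measures of degeneration}
We identify a permutation $\sigma$ with the chain of sets $B_\ell=\{\sigma(1),\dots,\sigma(\ell)\}$ for $0\leq\ell\leq n$. For $f\in\SC_n$, the point with $\sigma(\ell)$-th coordinate $f(B_\ell)-f(B_{\ell-1})$ is a vertex of the deformed permutahedron of $f$, and all vertices arise in this way.

The chains at the two ends of an edge of the permutahedron differ by passing through the two sides of a square $(xy|A)$, the \defn{label} of the edge. The corresponding vertices differ by $\pm s_f(xy|A)(\mathbf e_x-\mathbf e_y)$. Hence an edge is \defn{contracted} exactly when its label is tight. Since normal cones are convex, the vertices of the deformed permutahedron correspond to the connected components of the graph formed by all permutations and the contracted edges.

\begin{definition}
For $f\in\SC_n$, let $w(f)$ be its number of tight squares, $c(f)$ its number of contracted edges, and $v(f)$ its number of vertices. For $p\in[0,1]$, put
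\[
W_f(p)\coloneqq\sum_{(xy|A)\text{ tight}}p^{|A|}(1-p)^{n-2-|A|}.
\]
\end{definition}

\begin{lemma}\label{lem:W}
We have $w(f)=2^{n-2}W_f(\frac12)$, $\;c(f)=(n-1)!\int_0^1W_f$, and $v(f)\geq n!-c(f)$.
\end{lemma}

\begin{proof}
A square whose bottom has size $\ell$ labels $\ell!\,(n-2-\ell)!=(n-1)!\int_0^1p^\ell(1-p)^{n-2-\ell}\,dp$ edges. Adding an edge to a graph lowers its number of components by at most one.
\end{proof}

\section{A ray with few tight squares}\label{sec:construction}

The goal of this section is Theorem~\ref{thm:ray}, which provides a ray whose tight squares lie in a short list. Throughout, $n$ is sufficiently large. Put $r=\lceil2\log_2n\rceil$, $k=2r$ and $m=\lfloor n/10\rfloor$. After relabeling, we split the ground set as
\[
I\sqcup J\sqcup H,\qquad\text{with }I=\{0,1,\dots,k\}\text{ and }|J|=2m+1.
\]
Let $K=I\cup J$ and $q=\lfloor|H|/4\rfloor$. Both $|K|$ and $q$ are $n/5+O(\log n)$.

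The letters $S$, $T$, $U$ and $A$ denote subsets of $I$, $J$, $H$ and $K$, respectively. We write $f(S,T)$ for $f(S\cup T)$, and similarly $f(A,U)$. The \defn{block} of $T$ is the family $\{S\cup T~;~S\subseteq I\}$.

\subsection{Anchors and links}\label{ssec:links}
We first build a submodular function on $K$ in which most sets have one tight square of their own, pointing towards the middle.

Call $T\subseteq J$ \defn{low} if $|T|\leq m$, and \defn{high} otherwise. The \defn{inner neighbors} of a low set $T$ are the low sets $T+j$ with $j\notin T$. Those of a high set $T$ are the high sets $T-j$ with $j\in T$.

\begin{lemma}\label{lem:anchors}
There is a family $\cA\subseteq2^J$ of \defn{anchors}, each having a \defn{type} in $[k]$, such that every $T\notin\cA$ has an anchor of each type among its inner neighbors, and such that $\mu(p)\coloneqq\sum_{T\in\cA}p^{|T|}(1-p)^{|J|-|T|}$ satisfies
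\[
\int_0^1\mu=O\Bigl(\frac{\log^2n}{n}\Bigr)\qquad\text{and}\qquad\mu(\tfrac12)=O\Bigl(\frac1{\sqrt n}\Bigr).
\]
\end{lemma}

\begin{proof}
Independently for each $T$, make $T$ an anchor with probability $k\frac{\ln m}{m}$ and give it a uniformly random type. Then turn every remaining set that misses some type among its inner neighbors into an anchor of type $1$.

A set of size other than $m$ and $m+1$ has at least $m$ inner neighbors. It therefore ends up as an anchor with probability at most $k\frac{\ln m}m+k(1-\frac{\ln m}m)^m=O(\log^2n/n)$. For some outcome, these sets contribute $O(\log^2n/n)$ to $\int_0^1\mu+\mu(\frac12)$. The sets of sizes $m$ and $m+1$ contribute $\frac1{m+1}$ to the integral and $O(m^{-1/2})$ to $\mu(\frac12)$.
\end{proof}

We call the sets $T\notin\cA$ \defn{free}. Fix distinct numbers $\theta(C)\in(0,1)$ for $C\in\cA$. For a free set $T$ and $i\in[k]$, let $C_i(T)$ be the inner neighbor of type $i$ with the largest value of $\theta$. We call the pair $\{T,C_i(T)\}$ an \defn{$i$-link}. There are no $0$-links.

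\begin{lemma}\label{lem:alpha}
For each $x\in I$ there is a function $\alpha_x\colon2^J\to\R$ with $\alpha_x(T)\geq\alpha_x(T+j)$ for all $j\notin T$, where equality holds if and only if $\{T,T+j\}$ is an $x$-link.
\end{lemma}

\begin{proof}
Let $\alpha_0(T)=-|T|$. For $i\in[k]$ and an anchor $C$ of type $i$, let $\alpha_i(C)=-|C|+\theta(C)$ if $C$ is low, and $\alpha_i(C)=-|C|-\theta(C)$ if $C$ is high. For the other anchors let $\alpha_i(C)=-|C|$. For free $T$ let $\alpha_i(T)=\alpha_i(C_i(T))$.

Suppose that $T$ and $T+j$ are low, and put $\ell=|T|$. If $T+j$ is not an anchor of type $i$, then $\alpha_i(T+j)\leq-\ell-1<\alpha_i(T)$. If $T$ is an anchor, then $\alpha_i(T+j)<-\ell\leq\alpha_i(T)$. In the remaining case the claim follows from the choice of $C_i(T)$. The case of two high sets is symmetric. Finally, if $|T|=m$, then both sets are anchors and $\alpha_i(T+j)\leq-m-1<-m\leq\alpha_i(T)$.
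\end{proof}

\begin{definition}
A \defn{flat square} is a square $(xy|S\cup C)$ with $x,y\in I$, where $C$ is an anchor whose type is neither $x$ nor $y$. A \defn{link square} is a square $(ij|S\cup T)$, where $\{T,T+j\}$ is an $i$-link, such that $[i-1]\subseteq S$ if $T$ is low, and $[i-1]\cap S=\emptyset$ if $T$ is high.
\end{definition}

A low link square is determined by its bottom $S\cup T$, because $i=\min([k]\smallsetminus S)$ and $T+j=C_i(T)$. In the same way, a high link square is determined by its top.

\begin{proposition}\label{prop:g}
There is a submodular function $g\colon2^K\to\R$ whose tight squares are the flat squares and the link squares, and whose other slacks are at least $2$.
\end{proposition}

\begin{proof}
We give a weight $\gamma_{xy}(T)$ to each pair $\{x,y\}\subseteq I$. If $T$ is free, all weights are $2$. If $T$ is an anchor of type $i$, the pairs $\{i,y\}$ with $y\in[i-1]$ have weight $1$, the other pairs containing $i$ have weight $2$, and the remaining pairs have weight $0$. Let $a_x(T)=N\alpha_x(T)-(x-1)$ if $T$ is a low anchor of type $x$, and $a_x(T)=N\alpha_x(T)$ otherwise. Put
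\[
g(S,T)=\sum_{x\in S}a_x(T)-\sum_{\{x,y\}\subseteq S}\gamma_{xy}(T)-N'\binom{|T|}2,
\]
where $N$ and $N'$ are chosen below.

For $x,y\in I$, the slack of $(xy|S\cup T)$ is $\gamma_{xy}(T)$, which vanishes exactly on flat squares. For $x\in I$ and $j\in J$, the slack of $(xj|S\cup T)$ is
\[
a_x(T)-a_x(T+j)-\sum_{y\in S}\bigl(\gamma_{xy}(T)-\gamma_{xy}(T+j)\bigr).
\]
On a low $x$-link this equals $|[x-1]\smallsetminus S|$, and on a high $x$-link it equals $|[x-1]\cap S|$. In all other cases it is positive for $N$ large, by Lemma~\ref{lem:alpha}. Squares with both directions in $J$ have positive slack once $N'$ is large in terms of $N$. It remains to multiply $g$ by a large constant.
\end{proof}

The next lemma will let us keep the non-tight squares of $g$ away from zero, one square at a time.

\begin{lemma}\label{lem:probes}
Every square of $K$ that is not tight for $g$ has a \defn{probe}, that is, a function $\psi\in L(g)$ with values in $\{0,1\}$ which is $1$ on the sides of the square and $0$ on its top and bottom.
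\end{lemma}

\begin{proof}
Since $\psi$ may be replaced by $1-\psi$, it suffices that $\psi$ alternates around the square $(xy|S\cup T)$. We define $\psi$ at a variable set $S'\cup T'$. Let $\chi_x$ indicate whether this set contains $x$, and let $\oplus$ be addition modulo $2$.

If $x,y\in J$, take $\psi=\chi_x\oplus\chi_y$. It does not depend on $S'$, so it lies in $L(g)$.

If $x,y\in I$, take $\psi=(\chi_x\oplus\chi_y)\cdot\one[\gamma_{xy}(T')>0]$. Its slack on flat squares is zero. On an $i$-link, either $i\notin\{x,y\}$ and $\partial_i\psi=0$, or $\gamma_{xy}$ is positive at both ends of the link. So its slack on link squares is zero too.

If $x\in I$, $y\in J$, and $\{T,T+y\}$ is not an $x$-link, take $\psi=\chi_x\oplus\one[\alpha_x(T')\geq\alpha_x(T)]$. It is modular on each block, and $\partial_i\psi=0$ for $i\in I-x$. By Lemma~\ref{lem:alpha}, the indicator is constant on every $x$-link and separates $T$ from $T+y$.

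Finally, suppose that $\{T,T+y\}$ is an $x$-link, with anchor $C$. Since the square is not tight, there is $i\in[x-1]$ with $i\notin S$ if $C$ is low, and with $i\in S$ if $C$ is high. Take
\[
\psi=\chi_x\oplus\one[T'=C,\text{ and $S'$ agrees with $S$ at $i$}].
\]
On each block, $\psi$ depends only on $\chi_x$ and $\chi_i$, and it is modular except on the block of $C$. As $C$ has type $x$, flat squares have slack zero. The indicator vanishes at all corners of all link squares, so these have slack zero as well.
\end{proof}

\subsection{Two dented functions}\label{ssec:dents}
We now prepare two functions on $I$, which will alternate between adjacent copies of $g$. Let $\|S\|$ be the size of $S$ with the element $0$ counted twice, and let $\rho(S)=\min(\|S\|,r)$.

Choose disjoint families $\cX_0$ and $\cX_1$ of sets $X\subseteq I$ with $\|X\|=r$, called \defn{dents}, such that:
\begin{itemize}
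\item there are at most $4k(k+1)$ dents, and any two differ in at least three elements;
\item for each $e\in\{0,1\}$ and each pair $\{x,y\}\subseteq I$, all four subsets of $\{x,y\}$ occur as $X\cap\{x,y\}$ with $X\in\cX_e$.
\end{itemize}
They can be chosen greedily. Indeed, each of the $4k(k+1)$ requirements is met by $2^{\Omega(k)}$ sets, and each choice excludes $O(k^2)$ sets. Put $\rho_e=\rho-\one_{\cX_e}$.

\begin{lemma}\label{lem:half}
The function $\rho_e$ is submodular. For each $i\in[k]$, its restriction to either of the two \defn{halves} $\{S~;~i\notin S\}$ and $\{S~;~i\in S\}$ is a ray on the ground set $I-i$.
\end{lemma}

\begin{proof}
The function $\rho$ is submodular, and it has slack $1$ on each square with a side $X$ such that $\|X\|=r$. No square contains two dents, so $\rho_e$ is submodular.

Split the half into two quarters, according to whether $0\in S$. On each quarter, $\rho_e$ is, up to a constant, the rank function of a sparse paving matroid on $k-1$ elements, of some rank $r'\in[r-3,r]$, with $O(k^2)$ circuit-hyperplanes. All but $O(k^3)$ sets of size $r'+1$ are circuits. Hence any two elements lie in a common circuit, and the matroid is connected.

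Let $z$ be a function on the half with zero slack on the tight squares of $\rho_e$. By Theorem~\ref{thm:Nguyen}, $z$ equals $\lambda\rho_e+h$ on one quarter and $\lambda'\rho_e+h'$ on the other, where $h$ and $h'$ are modular. Let $x\in[k]-i$. The lowest and the highest square of the half with directions $0,x$ are tight, with $\partial_x\rho_e=1$ on the former and $\partial_x\rho_e=0$ on the latter. They give $\lambda+\partial_xh=\lambda'+\partial_xh'$ and $\partial_xh=\partial_xh'$. Thus $\lambda=\lambda'$, and $z-\lambda\rho_e$ is modular on the half.
\end{proof}

The double weight of $0$ provides a seed in the sense of~\cite{LPP25}. It will force adjacent copies of $\rho_0$ and $\rho_1$ to be dilated by the same factor.

\subsection{Gluing}\label{ssec:gluing}
We place a copy of $g$ over each $U\subseteq H$, and subtract a probe from a few of the copies.

Fix $2q$ disjoint pairs of elements of $H$. Consider the unions of $q$ of these pairs that avoid the first pair and contain the second. There are $\binom{2q-2}{q-1}=2^{2n/5-O(\log n)}$ such sets, while $K$ has only $2^{n/5+O(\log n)}$ squares. We can thus assign two of these sets to each square that is not tight for $g$, using no set twice. We call the assigned sets \defn{sites}, and all other subsets of $H$ \defn{regular}. All sites have size $2q$, and any two differ in at least four elements. They all avoid some fixed element $u_0$ and contain some fixed element $u_1$.

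For a site $D$, let $\psi_D$ be a probe of its square and let $e(D)=1$. For regular $U$, let $\psi_U=0$ and let $e(U)\in\{0,1\}$ be the parity of $|U|$. Note that a site has the same value of $e$ as its neighbors. Viewing $\rho_e$ and $\one_{\cX_e}$ as functions of $A$ through $A\cap I$, we define
\[
F(A,U)\coloneqq g(A)+\rho_{e(U)}(A)-\psi_U(A)-|A|\,|U|-|U|(|U|-1).
\]
A \defn{step} is a pair $(U,u)$ with $u\in H\smallsetminus U$ such that $U$ and $U+u$ are regular.

\begin{lemma}\label{lem:F}
The function $F$ is submodular, and the following statements hold for it.
\begin{enumerate}[(a)]
\item If $(xy|A)$ is tight for $g$, then $(xy|A\cup U)$ has slack $s_{\rho_{e(U)}}(xy|A)$. For link squares this is zero.
\item For a step $(U,u)$ and $x\in K$, the square $(xu|S\cup T\cup U)$ is tight if and only if $x\in I$ and either $S\in\cX_{e(U+u)}$ or $S+x\in\cX_{e(U)}$.
\item For steps $(U,u)$ and $(U+u',u)$, the square $(uu'|S\cup T\cup U)$ is tight if and only if $S\in\cX_{e(U+u)}$.
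\item If $D$ is a site of $(xy|A)$, $u\in H\smallsetminus D$ and $u'\in D$, then $(xu|A\cup D)$ and $(xu'|(A+y)\cup(D-u'))$ are tight.
\end{enumerate}
\end{lemma}

\begin{proof}
On squares with both directions in $K$, the function $g-\psi_U$ has slack zero where $g$ is tight, and non-negative slack elsewhere. This gives (a) and submodularity on these squares.

Put $\eta_U=\one_{\cX_{e(U)}}+\psi_U$. For $x\in K$ and $u\in H$, the slack of $(xu|A\cup U)$ is
\[
1+\partial_x\eta_{U+u}(A)-\partial_x\eta_U(A).
\]
For a step, this is non-negative and gives (b), because the families $\cX_0$ and $\cX_1$ are disjoint and no two dents are adjacent. It equals $1-\partial_x\psi_D(A)$ if $U$ is a site $D$, and $1+\partial_x\psi_D(A)$ if $U+u$ is a site $D$. Both expressions are non-negative, and they give (d).

For $u,u'\in H$, the slack of $(uu'|A\cup U)$ is the value at $A$ of
\[
2-\eta_{U+u}-\eta_{U+u'}+\eta_U+\eta_{U+u+u'}.
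\]
If $U+u$ and $U+u'$ are regular, this is non-negative, and we obtain (c). If $U+u$ is a site $D$, then $U+u'$ is regular and $\eta_D-\eta_U=\psi_D\leq1$, so the slack is again non-negative.
\end{proof}

\subsection{From a face to a ray}\label{ssec:ray}
We do not claim that $F$ is a ray. We show instead that its regular copies can only deform together.

\begin{proposition}\label{prop:rigid}
For every $z\in L(F)$ there are real numbers $\lambda$ and $(b_u)_{u\in H}$, and a function $h\colon2^K\to\R$, such that
\[
z(A,U)=\lambda F(A,U)+h(A)+\sum_{u\in U}b_u\qquad\text{for all $A$ and all regular $U$.}
\]
\end{proposition}

\begin{proof}
The graph of a cube stays connected after deleting vertices at pairwise distance at least three, since a shortest path can bypass each deleted vertex along a square. Hence the regular sets are connected by steps. For fixed $u$, the same fact in the cube $2^{H-u}$ shows that the steps $(U,u)$ are connected by changing one element of $U$ at a time.

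For a step $(U,u)$, write $\cX=\cX_{e(U)}$ and $\cX'=\cX_{e(U+u)}$, and put
\[
\zeta(A)=\partial_uz(A,U),\qquad\delta(A)=\partial_uF(A,U)=\one_{\cX}(A)-\one_{\cX'}(A)-|A|-2|U|.
\]
By Lemma~\ref{lem:F}(b), for $x\in I\smallsetminus S$ we have
\begin{equation}\label{eq:contact}
\partial_x\zeta(S,T)=\partial_x\delta(S,T)=0\qquad\text{if }S\in\cX'\text{ or }S+x\in\cX.
\end{equation}
Say that a family $Q\subseteq2^K$ is \defn{$\lambda$-locked} if, for each $u$, the number $\zeta(A)-\lambda\delta(A)$ is the same for all $A\in Q$ and all steps $(U,u)$. It suffices to show that $2^K$ is $\lambda$-locked for some $\lambda$.

If $Q$ is a block or a half of a block, then it contains dents of both families. By Lemma~\ref{lem:F}(c) and connectivity, such a $Q$ is $\lambda$-locked as soon as $\zeta-\lambda\delta$ is constant on $Q$ for each step separately.

\smallskip\noindent\emph{1. Blocks of anchors.}
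Let $C$ be an anchor of type $i$, and let $Q$ be one of the two halves of its block with respect to $i$. All squares in $Q$ are flat. By Lemmas~\ref{lem:F}(a) and~\ref{lem:half}, for each regular $U$ there is a unique $\lambda_U$ such that $z(\cdot,U)-\lambda_U\rho_{e(U)}$ is modular on $Q$. For a step, we thus have on $Q$
\[
\zeta(S,C)=\lambda_{U+u}(\rho-\one_{\cX'})(S)-\lambda_U(\rho-\one_{\cX})(S)+\sum_{x\in S-i}t_x+\text{constant},
\]
for some numbers $t_x$. For $x\in I-i$, take a dent $X\in\cX'$ in this half with $x\notin X$. Then \eqref{eq:contact} gives $t_x=-\lambda_{U+u}$. Next take a dent $X\in\cX$ in this half with $0\in X$. As $\partial_0\rho(X-0)=2$, \eqref{eq:contact} gives $2\lambda_{U+u}-\lambda_U+t_0=0$. Therefore $\lambda_{U+u}=\lambda_U$. By connectivity, all the $\lambda_U$ equal one number $\lambda_Q$. The display now shows that $\zeta-\lambda_Q\delta$ is constant on $Q$, so $Q$ is $\lambda_Q$-locked.

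Let $Q'$ be the other half, and take $X\in\cX_1$ with $i\notin X$. If $|U|$ is even, then by \eqref{eq:contact} each of $\zeta$ and $\delta$ takes the same value at $X\cup C$ and at $(X+i)\cup C$. For fixed $u$, the locked values of the two halves hence differ by $\pm(\lambda_Q-\lambda_{Q'})\,\delta(X,C)$. But $\delta(X,C)$ takes different values for $|U|=0$ and $|U|=2$. So $\lambda_Q=\lambda_{Q'}\eqqcolon\lambda_C$, and the whole block is $\lambda_C$-locked.

\smallskip\noindent\emph{2. Blocks of free sets.}
Let $T$ be free and low, put $\lambda_i=\lambda_{C_i(T)}$ for $i\in[k]$, and fix a step. Join each $S\not\supseteq[k]$ to $S+i$, where $i=\min([k]\smallsetminus S)$, and join $[k]$ to $I$. This is a spanning tree of $2^I$. On a tree edge in direction $i\in[k]$, the link squares over $U$ and $U+u$ give
\[
\partial_i\zeta(S,T)=\partial_i\zeta(S,C_i(T))=\lambda_i\,\partial_i\delta(S,T).
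\]
Define $\lambda_0$ so that $\partial_0\zeta=\lambda_0\,\partial_0\delta$ on the edge from $[k]$ to $I$, where $\partial_0\delta=-1$. If $\|S\|>r$, the tree path from $S$ to $I$ meets no dent, so
\[
\zeta(S,T)=\zeta(I,T)+\sum_{x\in I\smallsetminus S}\lambda_x.
\]
Given distinct $x,y\in I$, take $X\in\cX'$ avoiding both. By \eqref{eq:contact}, $\zeta(X+x,T)=\zeta(X+y,T)$, which gives $\lambda_x=\lambda_y$. Thus $\zeta-\lambda_1\delta$ is constant along the tree. Since $\lambda_1$ does not depend on the step, the block is $\lambda_1$-locked.

If $T$ is high, join instead each $S$ that meets $[k]$ to $S-\min(S\cap[k])$, and join $\{0\}$ to $\emptyset$. Then $\zeta(S,T)=\zeta(\emptyset,T)-\sum_{x\in S}\lambda_x$ whenever $\|S\|<r$. We conclude in the same way, by comparing $X-x$ and $X-y$ for a dent $X\in\cX$ containing $x$ and $y$.

\smallskip\noindent\emph{3. Comparison of blocks.}
Every block $T$ is now $\lambda_T$-locked for some $\lambda_T$. Denote its locked values by $b_{T,u}$. Let $D$ be a site of a square $(xy|A)$, and let $u\in H\smallsetminus D$ and $u'\in D$. Put $\Delta=z(\cdot,D+u)-z(\cdot,D-u')$. By Lemma~\ref{lem:F}(d),
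\begin{equation}\label{eq:probe}
\begin{aligned}
s_z(xy|A\cup D)&=\partial_xz(A,D+u)-\partial_xz(A+y,D-u')\\
&=s_z(xy|A\cup(D-u'))+\partial_x\Delta(A).
\end{aligned}
\end{equation}
The same holds with $x$ and $y$ exchanged, so $\Delta(A+x)=\Delta(A+y)$. On the other hand, two steps lead from $D-u'$ to $D+u$ through $D-u'+u$, so
\[
\Delta(S,T)=-\lambda_T\,(2|S|+2|T|+8q-2)+b_{T,u}+b_{T,u'}.
\]
Apply this to the squares $(0j|S\cup T)$ with $j\in J$, which are never tight for $g$. Writing $\beta_u=b_{T,u}-b_{T+j,u}$, we get
\[
(\lambda_T-\lambda_{T+j})(2|S|+2|T|+8q)=\beta_u+\beta_{u'}.
\]
Taking $(u,u')=(u_0,u_1)$, once with $S=\emptyset$ and once with $S=\{1\}$, shows that $\lambda_T=\lambda_{T+j}$. For either site $D$ of $(0j|T)$, it follows that $\beta$ equals $\beta_{u_0}$ outside $D$ and $-\beta_{u_0}$ on $D$. The two sites are different, so $\beta=0$. Hence neither $\lambda_T$ nor $b_{T,u}$ depends on $T$.
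\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{thm:ray}
For $n$ sufficiently large, there is a ray $z$ of $\SC_n$ each of whose tight squares
\begin{enumerate}[(i)]
\item is of the form $(xy|A\cup U)$, where $(xy|A)$ is a flat square or a link square, or
\item has a corner whose intersection with $I$ is a dent, or
\item has a corner whose intersection with $H$ is a site.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $F$ as a sum of rays and a modular function. Since slacks are non-negative, each of these rays lies in $L(F)$. As $s_F(u_0u_1|\emptyset)=2$, one of them has positive slack on this square. Call it $z$, and dilate it so that this slack is $2$. Then Proposition~\ref{prop:rigid} holds for $z$ with $\lambda=1$.

Consider a square that does not satisfy (iii). If it has a direction in $H$, then it has the same slack for $z$ and for $F$. By Lemma~\ref{lem:F}(b) and (c), it can only be tight if it satisfies (ii).

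Otherwise it is a square $(xy|A\cup U)$ with $x,y\in K$ and $U$ regular. If it does not satisfy (i), then $(xy|A)$ has a site $D$. In \eqref{eq:probe} we now have $\partial_x\Delta(A)=-2$, and the left-hand side is non-negative. Therefore $s_z(xy|A\cup(D-u'))\geq2$. Replacing $D-u'$ by $U$ changes this slack only through the choice between $\rho_0$ and $\rho_1$. The change is at most $1$, since a square in $2^I$ contains at most one dent. So $(xy|A\cup U)$ is not tight.
\end{proof}

\section{Upper and lower bounds on the degeneration of a ray}\label{sec:bounds}

We count the squares listed in Theorem~\ref{thm:ray}, and then show that no ray does much better.

\subsection{Counting the tight squares}

\begin{corollary}\label{cor:count}
The ray $z$ of Theorem~\ref{thm:ray} satisfies
\[
n!-v(z)\leq c(z)\leq\Bigl(2+O\Bigl(\frac{\log^4n}n\Bigr)\Bigr)(n-1)!
\qquad\text{and}\qquad
w(z)\leq\Bigl(1+O\Bigl(\frac{\log^2n}{\sqrt n}\Bigr)\Bigr)2^n.
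\]
\end{corollary}

\begin{proof}
We bound $W_z(p)$. Flat squares contribute at most $k^2\mu(p)$. A low link square is determined by its bottom $S\cup T$, where $|T|<m$. These squares therefore contribute at most
\[
R(p)\coloneqq\sum_{\ell<m}\binom{2m+1}\ell p^\ell(1-p)^{2m-1-\ell},
\]
and the high link squares contribute at most $R(1-p)$. We have $R(\frac12)\leq2$ and
\[
\int_0^1R=\sum_{\ell<m}\frac{2m+1}{(2m+1-\ell)(2m-\ell)}=\frac m{m+1}<1.
\]

For the squares in (ii), fix the two directions and the dent. This forces at least $r-3$ elements to be in the bottom and at least $r-3$ elements to be outside it, so the contribution is at most $(p(1-p))^{r-3}\leq4^{3-r}$. As $4^r\geq n^4$, all these squares together contribute $O(k^2/n^2)$. In the same way, since there are at most $4^q$ sites, the squares in (iii) contribute at most $n^2\,4^q\,4^{2-2q}$. Altogether,
\[
W_z(p)\leq R(p)+R(1-p)+k^2\mu(p)+O(1/n),
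\]
uniformly in $p$. We conclude with Lemmas~\ref{lem:W} and~\ref{lem:anchors}.
\end{proof}

\subsection{Bounds for all rays}
Let $f$ be any ray of $\SC_n$. The slack functionals of its tight squares form a matrix of rank $2^n-n-2$, with columns indexed by the subsets of $[n]$. Choose a non-zero minor of this size, and a non-zero term in its expansion. This gives an injective map $B\mapsto\square_B$, defined on all but $n+2$ subsets of $[n]$, such that $\square_B$ is a tight square having $B$ as a corner.

\begin{proposition}\label{prop:edges}
For $n\geq4$, every ray $f$ of $\SC_n$ satisfies $w(f)\geq2^n-n-2$ and $c(f)\geq2(n-1)!-8(n-2)!$.
\end{proposition}

\begin{proof}
The first bound is the rank computed above. The numbers $d_\ell=\ell!\,(n-2-\ell)!$ are non-increasing for $0\leq\ell<\lfloor n/2\rfloor$. For $\ell$ in this range and $|B|\in\{\ell,n-\ell\}$, the square $\square_B$ thus labels at least $d_\ell$ edges. Moreover,
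\[
2\sum_{\ell<\lfloor n/2\rfloor}\binom n\ell d_\ell=2\,n!\Bigl(\frac1{\lceil n/2\rceil}-\frac1n\Bigr)\geq2(n-1)!-4(n-2)!.
\]
The $n+2$ sets without a square account for at most $2d_0+nd_1\leq4(n-2)!$ in this sum.
\end{proof}

This does not yet bound the number of vertices, because contracted edges may form cycles. The next proof shows that cycles can save only a little.

\begin{proposition}\label{prop:vertices}
As $n\to\infty$, we have $v_n\leq n!-(\kappa-o(1))(n-1)!$.
\end{proposition}

\begin{proof}
Let $f$ be a ray and fix $\varepsilon\in(0,\frac12)$. Implied constants depend on $\varepsilon$ but not on $f$. For $\varepsilon n\leq\ell\leq(1-\varepsilon)n$, say that a permutation with chain $B_0\subset\dots\subset B_n$ has a \defn{mark} at $\ell$ if $\square_{B_\ell}$ is defined and the chain contains three of its corners. It is a \defn{bottom}, \defn{side} or \defn{top} mark according to the position of $B_\ell$ in this square.

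A mark specifies a contracted edge at the permutation, namely the edge labeled by $\square_{B_\ell}$. A bottom or top mark is carried by both ends of its edge, and a side mark by one end only. As $B\mapsto\square_B$ is injective, no other mark specifies the same edge. For a uniformly random permutation, conditioned on $B_\ell$, the probability of a mark at $\ell=pn$ is
\begin{equation}\label{eq:marks}
\frac{2+o(1)}{(1-p)^2n^2},\qquad\frac1{p(1-p)n^2},\qquad\frac{2+o(1)}{p^2n^2}
\end{equation}
in the bottom, side and top cases, respectively.

\smallskip\noindent\emph{1. Pairs of marks.}
Two marks of a permutation, at $\ell$ and $\ell'=\ell+d$ with $d>0$, are \defn{twins} if the first is a bottom mark, the second is a top mark, and $d\leq n^{3/4}$. We claim that the expected number of pairs of marks that are not twins is $O(n^{-5/4})$.

If $d>n^{3/4}$, condition on $B_\ell$ and $B_{\ell'}$. The permutation then consists of three independent, uniformly ordered segments, each of length at least $\varepsilon d$. The two marks confine four distinct entries to at most two values each, which has probability $O(d^{-4})$. The sum over $\ell$ and $d$ is $O(n^{-5/4})$.

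If $d\leq n^{3/4}$, we may assume by symmetry that the second mark is not a top mark. The top $B_h$ of its square then satisfies $h\geq\ell'+1\geq\ell+2$. The top of the first square has size at most $\ell+2$, and it differs from $B_h$ because the two squares are distinct. So the first mark and the set $B_{\ell'}$ are determined by $B_0,\dots,B_{h-1}$, and the second mark prescribes $B_h$. The probability is $O(n^{-2})\cdot O(n^{-1})$, and the sum over $\ell$ and $d$ is again $O(n^{-5/4})$.

Call a permutation \defn{bad} if it has two marks that are not twins. Twins form a bipartite graph, so a bad permutation with $a$ marks has at least $\max(1,a(a-2)/4)\geq a/3$ pairs that are not twins. Discard all marks of bad permutations, along with their copies at the other ends of their edges. This discards $O(n^{-5/4})\,n!$ marks.

\smallskip\noindent\emph{2. A large forest.}
A permutation that still has marks has either a single bottom or top mark, or two twin marks, or a single side mark. Let $N_1$, $N_2$ and $N_3$ count these three kinds. The remaining marks specify a graph with $\frac12N_1+N_2+N_3$ edges.

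The edges of bottom and top marks form paths and cycles that avoid the permutations of the third kind. Orient each of these paths and cycles consistently, and orient the edge of a side mark away from its carrier. All out-degrees are at most one, so the cycles of the graph are directed and pairwise disjoint. Each cycle uses only side marks or no side marks, so its vertices are of the third or of the second kind. It has at least four vertices, as the graph of the permutahedron is bipartite. Deleting one edge from each cycle leaves a forest of contracted edges, whence
\begin{equation}\label{eq:forest}
n!-v(f)\geq\tfrac12N_1+\tfrac34N_2+\tfrac34N_3.
\end{equation}

\smallskip\noindent\emph{3. Averaging.}
Let
\[
\phi(p)=\min\Bigl\{\frac1{(1-p)^2},\ \frac1{p^2},\ \frac{3/2}{p^2+(1-p)^2}\Bigr\}.
\]
Give a bottom, side or top mark at $pn$ the value $\frac12(1-p)^2\phi(p)$, $\;p(1-p)\phi(p)$ or $\frac12p^2\phi(p)$, respectively. A bottom or top mark has value at most $\frac12$, and a side mark has value at most $\frac34$. By continuity, two twins have total value at most $\frac34+o(1)$. So the right-hand side of \eqref{eq:forest} is at least $1-o(1)$ times the total value of the remaining marks.

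By \eqref{eq:marks}, the expected value of the mark at $\ell$ is $(1+o(1))\phi(\ell/n)/n^2$, and the discarded marks are negligible. Hence
\[
n!-v(f)\geq\Bigl(\int_\varepsilon^{1-\varepsilon}\phi-o(1)\Bigr)(n-1)!.
\]
Finally let $\varepsilon\to0$. The substitution $t=p/(1-p)$ on $[0,\frac12]$ gives
\[
\int_0^1\phi=2\int_0^1\min\Bigl\{1,\frac{3/2}{1+t^2}\Bigr\}\,dt=\sqrt2+3\Bigl(\frac\pi4-\arctan\frac1{\sqrt2}\Bigr)=\kappa.\qedhere
\]
\end{proof}

Theorems~\ref{thm:A} and~\ref{thm:B} follow by combining Corollary~\ref{cor:count} with Propositions~\ref{prop:edges} and~\ref{prop:vertices}. The gap between $\kappa$ and $2$ comes from cycles of contracted edges, which our count of vertices in Corollary~\ref{cor:count} does not exploit. We leave two questions open.

\begin{question}
Does $(n!-v_n)/(n-1)!$ converge, and is its limit smaller than $2$?
\end{question}

\begin{question}
Is $w_n=2^n-n-2$ for all large $n$? Equivalently, does $\SC_n$ always have a ray whose face figure is simplicial when $n$ is large?
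\end{question}

\end{document}
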